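# Uniform and Sharp Bounds on the Generalization Dependency of Fairness-Aware Learning with $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier should be nearly independent of sensitive features on future data as well as on its training data. Fukuchi and Sakuma bounded the $f$-divergence dependency of a classifier by an empirical statistic plus $O(\sqrt{1/n})$. Their theorem concerns one fixed classifier whose probability ratio is bounded above and below. We remove both restrictions. For every $f$-divergence, we give a closed-form error bound that holds uniformly over a class of VC dimension $d$. It depends neither on the domain of the sensitive feature nor on the complexity of the test functions, and for large $d$ it is optimal up to a factor $\sqrt{\ln(n/d)}$. It also identifies exactly the divergences whose error vanishes without ratio bounds. For smooth divergences, we obtain rates as fast as $1/n$ up to logarithms. Matching lower bounds show that the total variation, Hellinger, KL and $\chi^2$ divergences all behave differently.

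## 1 Introduction

Learned classifiers now help to decide who receives a loan, a job or an insurance policy. Fairness-aware learning asks that such decisions depend only weakly on a sensitive *viewpoint* $V$ contained in the input $X$. For example, a lender may require its decision $f(X)$ to be nearly independent of the combination of an applicant's age, ethnicity and birthplace. Such a viewpoint takes many values, most of them rare. The lender can measure dependency only on past applicants, but needs a guarantee for future ones.

Fukuchi and Sakuma [1] measure dependency by an $f$-divergence $D_\phi(f)$ and estimate it through the maximum mean discrepancy (MMD). Their main theorem states that, with probability at least $1-e^{-t}$,
$$D_\phi(f)\le D_{\phi,n}(f)+aD_{\mathrm{MMD},f,n}(r_n)+c\sqrt{2t/n}.\tag{1}$$
The remainder does not involve the complexity of the class $\mathcal G$ that defines the MMD.

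Three questions remain. The proof of (1) fixes $f$ before the sample is drawn, so it does not cover the learned classifier. The constant $c$ requires a bounded probability ratio, which fails as soon as one group never receives some label. Finally, an error of order $n^{-1/2}$ can be far larger than the dependency of a nearly fair classifier.

**Our contributions.** We address all three questions for the same estimator, still with no complexity term for $\mathcal G$.

First, we prove a version of (1) that is uniform over the hypothesis class and needs no ratio bound (Theorem 1). For smooth divergences, we sharpen it to a bound that shrinks with the dependency (Theorem 2). This improves the rate in (1) even for a single classifier.

Second, we prove lower bounds (Theorems 3 and 4). They determine the worst-case order of the error for the divergences compared in [1]. In particular, for the total variation distance, no remainder $O(\sqrt{1/n})$ holds for learned classifiers, even with bounded ratios and VC dimension one.

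## 2 Related Works

Uniform fairness guarantees are known for differences of conditional probabilities among finitely many groups [2, 3]. Information-theoretic and PAC-Bayesian bounds for group differences appear in [4, 5]. For rich viewpoints, Kearns et al. [6] pay for the VC dimension of the class of groups, and Sohn et al. [7] pay for the Rademacher complexity of a class that includes the discriminator. Ni and Huo [8] prove uniform bounds for kernel dependency measures.

Shamir et al. [9] and Diaz et al. [10] bound the deviations of mutual information and $f$-information on finite alphabets. Their rates are $n^{-1/2}$ up to logarithms, with constants that grow with the alphabets. Those bounds are two-sided. Like [1], we control only underestimation, which is the direction that a fairness guarantee needs. To our knowledge, the uniform rates below, their lower bounds and the characterization in Corollary 2 are new.

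Several of our tools are borrowed. The dual form of the estimator comes from Nguyen et al. [11], and the observation that one test function suffices for a fixed hypothesis comes from [1]. Indexing test functions by a net of the model goes back to Yatracos [12]. Chaining, and mixing a likelihood ratio with a constant, are standard [13], as is Fano's method. The form $\sqrt{\eta d\ln(1/\eta)/n}$ is familiar from the misclassification risk, where Hanneke et al. [14] showed it to be necessary for proper learners.

## 3 Problem Formulation

Let $X_1,\dots,X_n$, $n\ge2$, be iid inputs with law $\mu$ and empirical measure $\mu_n$. Each input contains a viewpoint $V_i$ in an arbitrary measurable space $\mathcal V$. Hypotheses take values in $\mathcal Y=\{1,\dots,k\}$.

### 3.1 Dependency Measures

Let $P_f$ be the law of $(V,f(X))$, and let $Q_f$ be the product of its marginals. Write $\pi_y=\Pr(f(X)=y)$ and $p_y(v)=\Pr(f(X)=y\mid V=v)$. The probability ratio is
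$$r_f(v,y)=\pi_y/p_y(v)\in[\pi_y,\infty],$$
with $r_f(v,y)=1$ if $\pi_y=0$.

Let $\phi:(0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\phi(1)=0$. Set $\phi(0)=\phi(0+)$, and fix a subgradient $\phi'$ with $\phi'(1)=0$. Put $b=\phi'(\infty)=\lim_{u\to\infty}\phi(u)/u$. The dependency is
$$D_\phi(f)=P_f\,\phi(r_f)+b\,Q_f(r_f=\infty).$$
The last term is the usual singular part, and it vanishes in the setting of [1].

The total variation, Hellinger, KL and $\chi^2$ divergences correspond to $\phi(u)=|u-1|$, $(\sqrt u-1)^2$, $u-1-\ln u$ and $(u-1)^2/u$. For KL, $D_\phi(f)$ is the mutual information between $V$ and $f(X)$.

### 3.2 Hypothesis Class

Let $\mathcal F$ be countable, and suppose that $\{f^{-1}(y):f\in\mathcal F\}$ has VC dimension at most $d$ for each $y$. A single hypothesis has $d=0$. For $t\ge1$, define
$$L(x)=\ln(e+1/x),\qquad \delta=\frac dn,\qquad s=\delta L(\delta)+\frac tn,\qquad s_\eta=\delta L(\eta)+\frac tn,$$
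with $0\cdot\infty=0$. In the upper bounds we assume $s\le1/2$.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\phi$, $k$ and, when present, ratio bounds $0<c_\ell\le1\le c_u<\infty$. All statistics are assumed measurable.

## 4 Divergence Estimation

### 4.1 The Estimator

Let $\mathcal G$ be a class of real functions on $\mathcal V\times\mathcal Y$ that contains $0$, and let $a>0$. Define
$$P_{f,n}g=\frac1n\sum_i g(V_i,f(X_i)),\qquad Q_{f,n}g=\frac1{n(n-1)}\sum_{i\ne j}g(V_i,f(X_j)).$$
We study
$$\hat D(f)=\inf_{r\in[0,\infty)^n}\Big\{\frac1n\sum_i\phi(r_i)+a\sup_{g\in\mathcal G}\Big[Q_{f,n}g-\frac1n\sum_i r_i\,g(V_i,f(X_i))\Big]\Big\}.$$
The braces contain the first two terms on the right of (1). Our upper bounds therefore hold for every ratio estimate $r_n$.

We call $f$ *admissible* if
$$g_f/a\in\mathcal G,\qquad\text{where } g_f=\phi'(\max\{r_f,s\}).$$
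When $r_f\ge s$, this is the condition imposed on $\mathcal G$ in [1]. That is the case, for instance, whenever every label is predicted with probability at least $s$.

### 4.2 Analysis of Estimation Error

Let $\psi(x)=x\phi(1/x)$ and $\psi(0)=b$. This function is convex, and it is nonincreasing on $[0,1]$. Define
$$\Gamma(x)=x\phi(x)+\psi(0)-\psi(x),\qquad \Omega_\phi(s)=\sup_{0<x\le1}\Gamma(x)\min\{1,\sqrt{s/x}\}.$$

**Theorem 1.** *For every $\phi$, with probability at least $1-e^{-t}$, all admissible $f\in\mathcal F$ satisfy*
$$D_\phi(f)\le\hat D(f)+C\,\Omega_\phi(s).$$

For the total variation, Hellinger and KL divergences, $\Omega_\phi(s)\asymp\sqrt s$. For the power divergences $\phi''(u)=u^{-2-\nu}$ with $|\nu|<1$, we have $\Omega_\phi(s)\asymp s^{\min\{1/2,\,1-|\nu|\}}$.

**Corollary 1.** *For every $\phi$, with probability at least $1-e^{-t}$, all admissible $f\in\mathcal F$ with $c_\ell\le r_f\le c_u$ satisfy $D_\phi(f)\le\hat D(f)+C\sqrt s$.*

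The case $d=0$ recovers the rate in (1).

**Corollary 2.** *We have $\Omega_\phi(s)\to0$ as $s\to0$ if and only if*
$$b<\infty\quad\text{and}\quad \lim_{x\to0}x\phi(x)=0.\tag{2}$$
*If (2) fails, then for every $n$ there are $\mu$, $\mathcal G$ and a fixed admissible $f$ such that $D_\phi(f)\ge c$, while $\hat D(f)=0$ with probability at least $3/4$.*

The $\chi^2$-divergence violates (2). The next theorem gives faster rates for nearly fair hypotheses.

**Theorem 2.** *Consider one of the following cases.*

- *(a) The function $\phi'$ is Lipschitz on $[c_\ell,c_u]$, all ratios $r_f$ lie in this interval, and $\mathcal E(\eta)=\sqrt{\eta s_\eta}+s$.*
- *(b) The divergence is Hellinger, and $\mathcal E(\eta)=\sqrt{\eta s}+s$.*
- *(c) The divergence is KL, and $\mathcal E(\eta)=\sqrt{\eta L(\eta)s_\eta}+sL(s)$.*

*With probability at least $1-e^{-t}$, all admissible $f\in\mathcal F$ satisfy*
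$$D_\phi(f)\le\hat D(f)+C\,\mathcal E(D_\phi(f)).$$

Cases (b) and (c) require no ratio bounds. All proofs are in Appendix B.

## 5 Fairness-Aware Learning with the Estimated Divergence

The algorithm of [1] minimizes the empirical risk under a constraint that implies $\hat D(f)\le\eta$. Since our bounds are uniform, they apply to its output.

**Corollary 3.** *Suppose that all $f\in\mathcal F$ are admissible, and let $f_n\in\mathcal F$ be any learned hypothesis with $\hat D(f_n)\le\eta$. With probability at least $1-e^{-t}$, we have $D_\phi(f_n)\le\eta+C\,\Omega_\phi(s)$. In the cases of Theorem 2, the same holds with $\mathcal E(\eta)$ in place of $\Omega_\phi(s)$.*

The table shows the worst-case order of $D_\phi-\hat D$ among hypotheses of dependency at most $\eta$, for constant $t$. The entries are sharp in the ranges of $\eta$ given in Theorem 4.

| Divergence | Bounded ratios | No ratio bound |
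|---|---|---|
| Total variation | $\sqrt{\delta L(\delta)}$ | $\sqrt{\delta L(\delta)}$ |
| Hellinger | $\sqrt{\eta\delta L(\eta)}$ | $\sqrt{\eta\delta L(\delta)}$ |
| KL | $\sqrt{\eta\delta L(\eta)}$ | $L(\eta)\sqrt{\eta\delta}$ |
| $\chi^2$ | $\sqrt{\eta\delta L(\eta)}$ | no vanishing bound (Corollary 2) |

In (1), these divergences differ only through a constant. Here they differ in rate. Without ratio bounds, only KL retains the rate $n^{-1/2}$ at a fixed level $\eta$. When $\eta$ is polynomially small in $\delta$, Hellinger has the smallest error.

## 6 Lower Bound Analysis

An *instance* consists of a distribution on a finite input space, a class $\mathcal F$ of binary classifiers with VC dimension at most $d$, and a class $\mathcal G$ that makes every hypothesis admissible with $a=1$.

**Theorem 3.** *Suppose that $\Omega_\phi$ is finite and $C\le d\le cn$. There is an instance on which, with probability at least $1/4$, some $f\in\mathcal F$ satisfies $D_\phi(f)\ge\hat D(f)+c\,\Omega_\phi(\delta)$.*

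Since $\Omega_\phi(s)\le\Omega_\phi(\delta)\sqrt{s/\delta}$, Theorem 1 is optimal within a factor of order $\sqrt{L(\delta)}$ for constant $t$. The next theorem closes this gap in the main cases.

**Theorem 4.** *Let $1\le d\le cn$ and $C\eta_0\le\eta\le1$, where $\phi$, $\eta_0$ and $\epsilon$ are given by one of these rows.*

| | $\phi$ | $\eta_0$ | $\epsilon$ |
|---|---|---|---|
| (i) | not differentiable at $1$ | $\sqrt{\delta L(\delta)}$ | $\sqrt{\delta L(\delta)}$ |
| (ii) | $C^2$ near $1$, with $\phi''(1)>0$ | $\delta L(\delta)$ | $\sqrt{\eta\delta L(\eta)}$ |
| (iii) | Hellinger | $\delta L(\delta)$ | $\sqrt{\eta\delta L(\delta)}$ |
| (iv) | KL | $\delta L(\delta)^2$ | $L(\eta)\sqrt{\eta\delta}$ |

*There is a finite family of instances, with common $\mathcal F$ and $\mathcal G$ and with all dependencies at most $\eta$, such that:*

1. *Every learning rule with values in $\mathcal F$ has, on some instance, $D_\phi(f_n)\ge\min_{f\in\mathcal F}D_\phi(f)+c\epsilon$ with probability at least $1/2$.*
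2. *On some instance, the minimizer $f_n$ of $\hat D$ has $D_\phi(f_n)\ge\hat D(f_n)+c\epsilon$ with probability at least $1/4$.*

*In (i) and (ii), all ratios lie in $[1/2,2]$.*

Claim 2 shows that our remainders cannot be reduced. Claim 1 shows that changing the estimator does not help. If a simultaneous upper confidence bound were accurate to $o(\epsilon)$ at the fairest hypothesis, minimizing it would contradict that claim.

## 7 Conclusions

We extended the dependency bound of [1] to learned hypotheses and unbounded ratios, and we determined its sharp order for the standard divergences. As in [1], the guarantee is one-sided, and a large $\mathcal G$ can make $\hat D$ conservative. Our lower bounds are for constant confidence. We have not optimized the dependence on $k$, and a factor $\sqrt{\ln(n/d)}$ remains for general $\phi$.

## Appendix A. Known Inequalities

Let $\mathcal A$ be a class of sets with VC dimension at most $d$, and let $x\ge1$. Norms are taken under $\mu$.

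- **(A1) Bernstein's inequality.** For bounded $u$, with probability at least $1-2e^{-x}$, we have $|(\mu_n-\mu)u|\le\|u\|_2\sqrt{2x/n}+\|u\|_\infty x/n$.
- **(A2) Haussler's bound [15].** For $0<\varepsilon\le1$, the class $\mathcal A$ has an $\varepsilon$-net for the distance $\mu(A\triangle A')$ of size at most $e(d+1)(2e/\varepsilon)^d$.
- **(A3) Relative VC inequality [16, Section 5.1].** With probability at least $1-e^{-x}$, all $A\in\mathcal A$ satisfy $\mu_n(A)\le2\mu(A)+C(\delta L(\delta)+x/n)$.
- **(A4) Variance of U-statistics [17].** For fixed $f$ and $g$, the statistic $Q_{f,n}g$ has mean $Q_fg$ and variance at most $2Q_fg^2/n$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

For all upper bounds, we discard the hypotheses to which the statement does not apply. We may also take $\mathcal F$ finite, because the constants do not depend on its size and the failure event for a countable class is an increasing union.

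Let $\rho(f,f')=\mu(f\ne f')$. By (A2), applied to each label, $\mathcal F$ splits into at most $\exp(CdL(\varepsilon))$ parts of $\rho$-diameter at most $\varepsilon$. Take $\varepsilon=s$. In each part, choose a *representative* $f_0$ with the largest dependency. The set $\mathcal F_0$ of representatives is nonrandom, and $\ln|\mathcal F_0|\lesssim ns$.

We will bound $\hat D(f)$ from below using a test function built from the representative of $f$. Unless stated otherwise, $P,Q,\pi_y,p_y,r$ and $\eta=D_\phi(f_0)$ refer to $f_0$, while $\hat\pi_y=\mu_n(f=y)$. Put
$$w_y=\max\{\pi_y,s\},\qquad \zeta=1/\max\{r,s\},$$
and write $g_y=g(\cdot,y)$ for any function $g$. The definitions give
$$\zeta_y\le1/w_y,\qquad \mu\zeta_y\le1,\qquad P(r+1/r)\le1+k.\tag{3}$$

The conjugate $\phi^*(z)=\sup_{u\ge0}(uz-\phi(u))$ is convex and nondecreasing. It satisfies $\phi^*(0)=0$, $\phi^*(z)\ge z$ and $\phi^*(\phi'(u))=u\phi'(u)-\phi(u)$. For each representative, we will choose a nonrandom $\lambda\in[0,1]$ such that
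$$g=(1-\lambda)g_{f_0}\quad\text{and}\quad h=\phi^*(g)$$
are bounded. Set
$$J=Qg-Ph,\qquad \hat J(f)=\sum_y\hat\pi_y\,\mu_ng_y-P_{f,n}h.$$

**Lemma 1.** $\hat D(f)\ge\max\{0,\hat J(f)\}$.

*Proof.* Since $0\in\mathcal G$, the MMD is nonnegative. Hence $\hat D(f)\ge0$, and $a$ times the MMD is at least $Q_{f,n}g-\frac1n\sum_ir_ig(V_i,f(X_i))$. Fenchel's inequality gives $\hat D(f)\ge Q_{f,n}g-P_{f,n}h$. We also have $\hat D(f)\ge0\ge P_{f,n}(g-h)$. Average these two inequalities with weights $1-1/n$ and $1/n$. ∎

**Lemma 2.** *If $b<\infty$, then $J\ge(1-\lambda)\eta-k\sup_{x\le s}x\phi(x)$.*

*Proof.* We have $J=\sum_y\mu(\pi_yg_y-p_yh_y)$, and convexity gives $h\le(1-\lambda)\phi^*(g_{f_0})$ where $r<\infty$. The integrand therefore equals $(1-\lambda)\pi_yb$ where $r=\infty$, and it is at least $(1-\lambda)p_y\phi(r)$ where $s\le r<\infty$.

Where $r<s$, it is at least $(1-\lambda)p_y[\phi(s)+\phi'(s)(r-s)]\ge0$. In this region $\pi_y\le r<s$, so its contribution to $\eta$ is at most $\pi_y\phi(\pi_y)$ for each label. ∎

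**Lemma 3.** *Attach $O(k)$ nonrandom bounded functions $u$ to each representative. With probability at least $1-e^{-t}/2$, for all $f$, $y$ and $u$,*
$$\mu_n(f\ne f_0)\lesssim s,\qquad |(\mu_n-\mu)u|\lesssim\|u\|_2\sqrt s+\|u\|_\infty s,\qquad |\hat\pi_y-\pi_y|\lesssim\sqrt{w_ys},\tag{4}$$
*and*
$$J-\hat J(f)\lesssim\sum_y\Big(\sqrt{w_ys}\,\|g_y\|_1+w_y\sqrt s\,\|g_y\|_2+w_ys\|g_y\|_\infty\Big)+\sqrt{sPh^2}+s\|h\|_\infty.\tag{5}$$

*Proof.* Add $g_y(v)$, $h(v,f_0(x))$ and the indicators of $\{f_0=y\}$ to the attached functions. Apply (A1) to each function and (A3) to each class $\{f^{-1}(y)\setminus f_0^{-1}(y):f\in\mathcal F\}$, with $x=Cns$. A union bound gives (4). In particular, $\hat\pi_y\lesssim w_y$. Then (5) follows from
$$J-\hat J(f)=\sum_y(\pi_y-\hat\pi_y)\mu g_y+\sum_y\hat\pi_y(\mu-\mu_n)g_y+(P_{f_0,n}-P)h+(P_{f,n}-P_{f_0,n})h.\qquad∎$$

*Proof of Theorem 1.* Assume $\Omega=\Omega_\phi(s)<\infty$. Then $\Gamma$ is bounded, so $\eta\le b+k\sup_{x\le1}x\phi(x)\lesssim1$. Choose $\lambda=(b-\psi(s))/b$, or $\lambda=0$ if $b=0$. Since $\lambda\lesssim\Omega$, Lemma 2 gives $J\ge\eta-C\Omega$.

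Put $K=\Omega/\sqrt s$. Then $\Gamma(x)\le K\sqrt{2x}$ on $[s/2,1]$, and $b=\Gamma(1)\le K$. We bound $g$ and $h$ in two regions.

Where $r\le1$, let $u=1/\zeta\in[s,1]$. Convexity gives
$$\phi(u)\le\phi(u/2)\le2Ku^{-1/2},\qquad |\phi'(u)|\le2\phi(u/2)/u\le4Ku^{-3/2}.$$
Thus $|g|\le4K\zeta^{3/2}$ and $|h|\le u|\phi'(u)|+\phi(u)\le6K\zeta^{1/2}$.

Where $r>1$, we have $0\le g\le\psi(s)\le\min\{K,\phi'(1/s)\}$. Hence $g\le\phi'(u)$ for $u=\min\{r,1/s\}$, and
$$0\le h\le u\phi'(u)-\phi(u)\le u\,(b-\psi(1/u))\le K\sqrt u.$$

Everywhere, therefore, $|g|\lesssim K(1+\zeta^{3/2})$ and $h^2\lesssim K^2\min\{r+1/r,\,1/s\}$. By (3),
$$\|g_y\|_1\lesssim Kw_y^{-1/2},\quad \|g_y\|_2\lesssim Kw_y^{-1},\quad \|g_y\|_\infty\lesssim Kw_y^{-3/2},\quad Ph^2\lesssim K^2,\quad \|h\|_\infty\lesssim K/\sqrt s.$$
Every term in (5) is $O(K\sqrt s)=O(\Omega)$. Lemma 1 yields $\hat D(f)\ge\eta-C\Omega\ge D_\phi(f)-C\Omega$. ∎

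### B.2 Proof of Theorem 2

**Lemma 4.** *Let $(u_f)_{f\in\mathcal F_0}$ be nonrandom functions with $\|u_f\|_\infty\le B$ and $\|u_f-u_{f'}\|_2\lesssim\rho(f,f')^{1/8}$. With probability at least $1-e^{-t}/2$, for all $f\in\mathcal F_0$ and all $\eta>0$,*
$$|(\mu_n-\mu)u_f|\lesssim(\|u_f\|_2+\sqrt\eta)\sqrt{s_\eta}+Bs.$$

*Proof.* For $d=0$, use (A1). Otherwise, let $\varepsilon_j=\exp(-2^j)$, and let $j^*$ be the least $j\ge0$ with $d2^j\ge ns$. For $j<j^*$, let $\mathcal N_j\subseteq\mathcal F_0$ be an $\varepsilon_j^8$-net, and let $\mathcal N_{j^*}=\mathcal F_0$. We can arrange that $\ln|\mathcal N_j|\lesssim d2^j$.

For each $j\le j^*$ with $d2^j\ge t$, apply (A1) with $x=Cd2^j$ to all $u_f$ and $u_f-u_{f'}$, where $f\in\mathcal N_j$ and $f'\in\mathcal N_{j-1}$. For large $C$, the total failure probability is at most $e^{-t}/2$.

Given $\eta$, let $j\ge0$ be least with $d2^j\ge n\min\{s_\eta,s\}$. Then $t\le d2^j\le2ns_\eta$. If $j=j^*$, the claim is immediate. Otherwise $2^j\ge L(\eta)$, so $\varepsilon_j\le\sqrt\eta$. Telescoping along the nearest points to $f$ in $\mathcal N_j,\dots,\mathcal N_{j^*}$ bounds the deviation by a constant times
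$$(\|u_f\|_2+\varepsilon_j)\sqrt{\delta2^j}+\sum_{i>j}\varepsilon_{i-1}\sqrt{\delta2^i}+B\delta2^{j^*}.$$
The sum is $O(\varepsilon_j\sqrt{\delta2^j})$, and $\delta2^{j^*}\le2s$. ∎

*Proof of Theorem 2.* In each case $\mathcal E(\eta)/\eta$ is nonincreasing, so $(\eta-C\mathcal E(\eta))_+$ is nondecreasing. By Lemma 1 and the choice of representatives, it suffices to prove $\hat J(f)\ge\eta-C\mathcal E(\eta)$ for representatives with $\eta=D_\phi(f_0)>s$.

For a second hypothesis $f'$ at distance $\rho$ from $f_0$, we mark the corresponding quantities with primes. We will use
$$\sum_y|\pi_y-\pi'_y|\le\sum_y\mu|p_y-p'_y|\le2\rho.\tag{6}$$

**(a)** The theorem is trivial if $s>c_\ell$, because $D_\phi\lesssim1$. Otherwise take $\lambda=0$, so that $J=\eta$. Since $\phi'$ is monotone and Lipschitz with $\phi'(1)=0$, we have $\phi'(u)^2\lesssim\phi(u)$ on $[c_\ell,c_u]$. Also $|h|\le c_u|g|$. Hence $Qg^2+Ph^2\lesssim\eta$. Define
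$$u_{f_0}(x)=\mu g_{y}\big|_{y=f_0(x)}+\sum_y\pi_yg_y(v)-h(v,f_0(x)).$$
This function is bounded, and $\|u_{f_0}\|_2^2\lesssim\eta$ by Jensen's inequality.

By (4), replacing $f$ by $f_0$ changes $\hat J$ by $O(s)$, and each product $(\hat\pi_y-\pi_y)(\mu_n-\mu)g_y$ is $O(s)$. Therefore
$$\hat J(f)=\eta+(\mu_n-\mu)u_{f_0}+O(s).$$

We have $p_y|r-r'|\le|\pi_y-\pi_y'|+c_u|p_y-p_y'|$. By (6) and $Q\le c_uP$, this gives $(P+Q)|r-r'|\lesssim\rho$. Since $g$ and $h$ are bounded Lipschitz functions of $r$, we get $\|u_{f_0}-u_{f'}\|_1\lesssim\rho$, and so $\|u_{f_0}-u_{f'}\|_2\lesssim\sqrt\rho$. Lemma 4 completes this case.

**(b)** Take $\lambda=\sqrt{s/\eta}$. Then $g=(1-\lambda)(1-\sqrt\zeta)$ and $h=g/(1-g)$. Since $\eta=\sum_y\mu(\sqrt{\pi_y}-\sqrt{p_y})^2$, we have $\pi_y\|g_y\|_2^2\le\eta$. By (3), $\|g_y\|_2^2\le2$ and $\|g_y\|_\infty\le w_y^{-1/2}$. Thus $w_y\|g_y\|_2^2\le2\eta$.

Moreover, $|h|\le\min\{1/\lambda,|\sqrt r-1|\}$, so $Ph^2\le\eta$. The right side of (5) is therefore $O(\sqrt{\eta s})$, and Lemma 2 gives $J\ge\eta-\sqrt{\eta s}-ks$.

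**(c)** Take $\lambda=s$. Then $g=(1-s)(1-\zeta)$ and $h=-\ln(s+(1-s)\zeta)$, so $|h|\le L(s)$. Put $u_{f_0}(x)=-h(v,f_0(x))$.

Call $y$ *rare* if $\pi_y<s$. For the other labels, $\zeta_y=p_y/\pi_y$ and $\mu g_y=0$. Hence $Qg\le ks$. Since $\eta\le\ln k$, Lemma 2 gives
$$\mu u_{f_0}=J-Qg\ge\eta-CsL(s).$$

Attach $p_y$ and $\zeta_y$ in Lemma 3, and let $\tilde\pi_y=\mu_np_y$. Then $|\tilde\pi_y-\pi_y|\lesssim\sqrt{w_ys}$. For a label that is not rare,
$$\hat\pi_y\,\mu_n(1-\zeta_y)=\frac{\hat\pi_y}{\pi_y}(\pi_y-\tilde\pi_y)=\pi_y-\tilde\pi_y+O(s).$$
For a rare label, (3) and (4) give $\mu_n\zeta_y\lesssim1$ and $\hat\pi_y,\tilde\pi_y\lesssim s$. So the left side again equals $\pi_y-\tilde\pi_y+O(s)$. Since $\sum_y(\pi_y-\tilde\pi_y)=0$, we obtain
$$\hat J(f)\ge\eta+(\mu_n-\mu)u_{f_0}-CsL(s).\tag{7}$$

It remains to apply Lemma 4. Let $I=-\ln r(V,f_0(X))$. Then $u_{f_0}=\Lambda(I)$, where $\Lambda(z)=\ln(s+(1-s)\min\{e^z,1/s\})$ is $1$-Lipschitz and $\Lambda(0)=0$. By (3), $\mathbb Ee^{|I|}\le1+k$. Also
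$$\eta\ge\mathbb E(e^{-I}-1+I)\gtrsim\mathbb E\min\{I^2,|I|\}.$$
Splitting at $|I|=2L(\eta)$ gives
$$\|u_{f_0}\|_2^2\le\mathbb EI^2\lesssim\eta L(\eta)+e^{-L(\eta)}\lesssim\eta L(\eta).$$

Suppose $\rho\le1/4$. By (6) and Markov's inequality, outside an event of probability $5\sqrt\rho$, the two hypotheses predict the same label $y$, and both $p'_y/p_y$ and $\pi'_y/\pi_y$ lie within $\sqrt\rho$ of $1$. There $|I-I'|\le4\sqrt\rho$. The fourth moments of $I$ and $I'$ are bounded, so Cauchy–Schwarz gives $\mathbb E(I-I')^2\lesssim\rho^{1/4}$. This bound is immediate for $\rho>1/4$. Lemma 4 with $B=L(s)$, together with (7), completes the proof. ∎

### B.3 Proofs of the Corollaries

*Corollary 1.* Let $\tilde\phi$ agree with $\phi$ on $[c_\ell,c_u]$ and continue linearly with slopes $\phi'(c_\ell)$ and $\phi'(c_u)$. Replacing $\phi$ by $\tilde\phi$ preserves $D_\phi(f)$ and $g_f$ for the hypotheses in question, and it does not increase $\hat D$. For $\tilde\phi$ we have $\Gamma(x)\lesssim x$, so Theorem 1 gives the remainder $C\sqrt s$. If $\tilde\phi\equiv0$, the claim is trivial. ∎

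*Corollary 2.* Condition (2) is equivalent to $\Gamma(0+)=0$, which is equivalent to $\Omega_\phi(0+)=0$.

Suppose a binary $f$ predicts $1$ with probability at most $1/(4n)$. With probability at least $3/4$, it is constant on the sample. Then $Q_{f,n}=P_{f,n}$, and $r\equiv1$ gives $\hat D(f)=0$.

If $b=\infty$, let $V$ be a fair bit. Give the event $\{V=1,f=1\}$ mass $1/(8n)$, and give $\{V=0,f=1\}$ mass $z>0$. All ratios are finite, and $D_\phi(f)\to\infty$ as $z\to0$.

If $b<\infty$ and $\limsup_{x\to0}x\phi(x)>0$, let $f=V$ be Bernoulli with a suitable small mean $x$. Then $D_\phi(f)\ge x\phi(x)\ge c$. In both cases, take $\mathcal G=\{0,g_f/a\}$. ∎

*Corollary 3.* The first claim follows from Theorem 1. For the second, let $D=D_\phi(f_n)>\eta$. If $D\le2\eta$, then $\mathcal E(D)\le2\mathcal E(\eta)$, and Theorem 2 applies directly.

Otherwise Theorem 2 gives $D\lesssim\mathcal E(D)$. For $D\ge\mathcal E(0)$, we have $s_D\le s$ and $\mathcal E(D)\le2\sqrt{D\,\mathcal E(0)}$. Hence $D\lesssim\mathcal E(0)\le\mathcal E(\eta)$. ∎

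### B.4 Proof of Theorem 4

We index hypotheses $f_\sigma$ and distributions $\mu_\theta$ by $\{1,\dots,N\}^M$, where $N\ge2$. The classification targets are constant, so they carry no information. Let $\alpha$ be the fraction of coordinates in which $\sigma$ and $\theta$ agree.

A construction has *gap* $\Delta$ if, under each $\mu_\theta$, the condition $\alpha\le3/4$ implies $D_\phi(f_\sigma)\ge D_\phi(f_\theta)+\Delta$. It has *overshoot* $\Delta'$ if, under each $\mu_\theta$, we have $\hat D(f_\theta)\le D_\phi(f_\theta)+\Delta'$ with probability at least $3/4$.

**Lemma 5.** *Suppose that $M\ln N\ge32\ln2$, and that some $\bar\mu$ satisfies $\chi^2(\mu_\theta\|\bar\mu)\le M\ln N/(32n)$ for all $\theta$. Then every rule has, for some $\theta$, $D_\phi(f_n)\ge D_\phi(f_\theta)+\Delta$ with probability at least $1/2$. For some $\theta$, the minimizer of $\hat D$ has $D_\phi-\hat D\ge\Delta-\Delta'$ with probability at least $1/4$.*

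*Proof.* Draw $\theta$ uniformly. If the data come from $\bar\mu$, then $M\alpha$ is binomial with parameters $M$ and $1/N$. Chernoff's bound gives
$$\Pr(\alpha>3/4)\le e^{-M\,\mathrm{kl}(3/4\|1/N)}\le N^{-M/8},$$
where $\mathrm{kl}$ is the binary relative entropy.

Now use Fano's inequality in the form $\mathbb P(A)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2)/\ln(1/\mathbb Q(A))$, together with $\mathrm{KL}\le\chi^2$. For data from $\mu_\theta$, it gives $\Pr(\alpha>3/4)\le1/2$ on average over $\theta$. This proves the first claim. The second follows because the minimizer satisfies $\hat D(f_n)\le\hat D(f_\theta)$. ∎

We use two choices of $\mathcal G$. Let $\Psi(q,p)=p\phi(q/p)$ and $\Psi(q,0)=bq$. If $\mathcal G$ consists of all real functions $g\le b$, then choosing $r=Q_{f,n}/P_{f,n}$ gives
$$\hat D(f)\le\sum_{v,y}\Psi\big(Q_{f,n}(v,y),P_{f,n}(v,y)\big).\tag{8}$$
In rows (i) and (ii), $\mathcal G$ instead consists of all functions with values in $[\phi'(1/2),\phi'(2)]$. Clipping $r$ to $[1/2,2]$ then gives (8) with $\phi$ replaced by its linear continuation $\tilde\phi$ outside $[1/2,2]$.

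**Rows (i) and (ii).** Let $m\ge32$, and put
$$\gamma=2^{-m},\qquad M=dm,\qquad N=2,\qquad \beta^2=\frac{M\ln2}{32n}.$$
We will choose $m$ so that $\gamma$ and $\beta/\gamma$ are small. Regard $\sigma$ and $\theta$ as $d\times m$ sign matrices.

Let $V=(i,j,\tau)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,m\}\times\{\pm1\}$. The other features are a sign $Z$ with $\mathbb E[Z\mid V]=-\beta\theta_{ij}$, and an independent uniform $W\in\{\pm1\}^m$. Define
$$f_\sigma(X)=\begin{cases}\tau\sigma_{ij}&\text{if } W \text{ equals row } i \text{ of } \sigma,\\ \tau Z&\text{otherwise.}\end{cases}$$
For fixed $i$, hypotheses with different $i$th rows depart from $\tau Z$ on disjoint sets. Thus no two inputs with the same $i$ are shattered, and the VC dimension is at most $d$. The law $\bar\mu$ obtained by setting $\beta=0$ satisfies $\chi^2(\mu_\theta\|\bar\mu)=\beta^2$.

Every prediction is a fair sign, and $\mathbb E[f_\sigma\mid V]=\tau(\gamma\sigma_{ij}-\beta'\theta_{ij})$ with $\beta'=(1-\gamma)\beta$. Hence
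$$D_\phi(f_\sigma)=\alpha F(\gamma-\beta')+(1-\alpha)F(\gamma+\beta'),\qquad F(x)=\tfrac12[\psi(1+x)+\psi(1-x)].$$
The function $F$ is even and convex. Near $0$, we have $F(x)\asymp|x|$ in (i) and $F(x)\asymp x^2$ in (ii). Put $\kappa=1$ in (i) and $\kappa=\gamma$ in (ii). All dependencies are $O(\kappa\gamma)$, all ratios satisfy $|r-1|\asymp\gamma$, and convexity gives the gap
$$\Delta=\frac{\beta'F(\gamma)}{4\gamma}\asymp\kappa\beta.$$

To bound the overshoot, fix $f_\theta$, and let $g=\phi'(r)$ and $h=\phi^*(g)$. Both are $O(\kappa)$. At each point $(v,y)$, write $P,Q,P_n,Q_n$ for the four masses. Put $u=Q_n/P_n$, with $u=\infty$ if $P_n=0$, and
$$\xi=\frac{|P_n-P|+|Q_n-Q|}{P}.$$
By (A4), $\mathbb E\xi^2\lesssim\beta^2$. By convexity, the corresponding term of (8) is at most
$$Q_ng-P_nh+|Q_n-rP_n|\,|\tilde\phi'(u)-\phi'(r)|.$$
Summed over $(v,y)$, the linear terms have mean $D_\phi(f_\theta)$ and standard deviation $O(\kappa/\sqrt n)$.

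For the last term, $|Q_n-rP_n|\le2P\xi$, and $|u-r|\le4\xi$ when $\xi\le1/2$. In (ii), it follows that $|\tilde\phi'(u)-\phi'(r)|\lesssim\xi$. In (i), if $\xi\le c\gamma$, then $u$ and $r$ lie on the same side of $1$ and within $O(\gamma)$ of it. Since $\phi'$ has one-sided limits, the difference is then at most some $\omega(\gamma)$ that tends to $0$ with $\gamma$. If $\xi>c\gamma$, the difference is $O(\xi/\gamma)$, because $\tilde\phi'$ is bounded.

The inequalities of Markov and Chebyshev now give
$$\Delta'\lesssim\kappa\beta\,\big(M^{-1/2}+\omega(\gamma)+\beta/\gamma\big).$$
This is at most $\Delta/2$ once $\gamma$ and $\beta/\gamma$ are small enough.

In (i), take $\gamma$ within a factor two of $C_1\sqrt{\delta L(\delta)}$, with $C_1$ large and then $\delta$ small. Then $m\asymp L(\delta)$ and $\beta/\gamma\lesssim1/C_1$. In (ii), take $\gamma$ within a factor two of $c_1\sqrt\eta$, with $c_1$ small. Then $m\asymp L(\eta)$, and $\beta/\gamma$ is small because $\eta\ge C\delta L(\delta)$. In both cases all dependencies are at most $\eta$, and $\kappa\beta\asymp\epsilon$. Lemma 5 proves both claims.

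**A second construction.** Arrange $dN$ input points in $M=d$ rows, and let $A_\sigma$ contain point $\sigma_i$ of each row $i$. These sets have VC dimension at most $d$. Under $\mu_\theta$, the points of $A_\theta$ have mass $z_1/d$ each, and the other points of the array have mass $z_0/d$ each. The remaining mass lies on extra points and does not depend on $\theta$. Then
$$z:=\mu_\theta(A_\sigma)=\alpha z_1+(1-\alpha)z_0.$$
For the average $\bar\mu$ of the $\mu_\theta$, direct calculation gives
$$\chi^2(\mu_\theta\|\bar\mu)=\frac{(N-1)(z_1-z_0)^2}{z_1+(N-1)z_0}.$$
The divergence condition of Lemma 5 therefore holds if
$$(z_1-z_0)^2\le z_0\,\delta\ln N/32.\tag{9}$$
We use this construction in two ways.

*Type A.* Let $V=X$ and $f_\sigma=1_{A_\sigma}$. The dependency is
$$T(z)=z\phi(z)+(1-z)\phi(1-z)+2bz(1-z),\qquad T(0)=0.$$
If the two labels occur $n_0$ and $n_1$ times in the sample, the right side of (8) equals
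$$\sum_{y:\,n_y>0}\frac{n_y}n\,\phi\Big(\frac{n_y-1}{n-1}\Big)+\frac{2b\,n_0n_1}{n(n-1)}.$$
Suppose $36/n\le z_1\le1/4$. For $f_\theta$, with probability at least $3/4$, both $n_1/n$ and $(n_1-1)/(n-1)$ lie within $3\sqrt{z_1/n}\le z_1/2$ of $z_1$. On $[z_1/2,1]$ we have $|\phi'|\le4\phi(z_1/4)/z_1$. Consequently,
$$\Delta'\lesssim(1+\phi(z_1/4))\sqrt{z_1/n}.\tag{10}$$
If $z_1=0$, then $\Delta'=0$.

*Type B.* One extra point has $V=1$ and mass $w$, and all other points have $V=0$. The hypothesis $f_\sigma$ predicts $1$ on that extra point and on $A_\sigma$, and $0$ elsewhere.

**Row (iii).** If $\eta\le\sqrt\delta$, then $L(\eta)\ge L(\delta)/2$, and row (ii) suffices. Otherwise use type B with
$$w=1-\eta/8,\qquad N=\lceil\delta^{-1/4}\rceil,\qquad z_0=\delta\ln N/32,\qquad z_1=2z_0.$$
Then (9) holds, and $Nz_1\le1-w$ for small $\delta$. The dependency is
$$2-2\Big[w\sqrt{w+z}+\sqrt{(1-w)z(w+z)}+(1-w-z)\sqrt{1-w}\Big]\le2-2w^{3/2}\le\eta.$$
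Since $w/2\ge\sqrt{1-w}$, its derivative in $z$ is at most $-\sqrt{w(1-w)/z}$. This gives a gap $\Delta\asymp\sqrt{\eta z_0}\asymp\epsilon$.

The right side of (8) is the squared Hellinger distance between two tables with four entries. By (A4), each table has expected squared Hellinger distance $O(1/n)$ from its mean. The triangle inequality gives $\Delta'\lesssim\sqrt{\eta/n}$. This is at most $\Delta/2$ for small $\delta$, and Lemma 5 applies.

**Row (iv).** Use type A, for which $T$ is the binary entropy. Take
$$z_0=c_1\eta/L(\eta),\qquad N=\lfloor1/z_0\rfloor,\qquad z_1=z_0-\sqrt{z_0\delta\ln N/32}.$$
For small $c_1$, we have $T(z_0)\le\eta$, and $\ln N\asymp L(\eta)$ is large. The condition $\eta\ge C\delta L(\delta)^2$ ensures $z_1\ge\max\{z_0/2,36/n\}$. The gap is
$$\Delta=\tfrac14(z_0-z_1)\,T'(z_0)\asymp\sqrt{z_0\delta}\,(\ln N)^{3/2}\asymp\epsilon.$$
By (10), $\Delta'/\Delta$ is at most an absolute constant times $(d\ln N)^{-1/2}$, which is below $1/2$ for small $c_1$. Lemma 5 completes the proof. ∎

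### B.5 Proof of Theorem 3

Write $\Omega=\Omega_\phi(\delta)$, let $\psi'$ be the right derivative, and set
$$\Omega_0=\sup_{x\le1/4}x(\phi(x)+b)\min\{1,\sqrt{\delta/x}\},\qquad \Omega_1=\psi(0)-\psi(\delta),\qquad \Omega_2=\sup_{\delta\le x\le1/4}\sqrt{\delta x}\,|\psi'(x)|.$$
Since $\phi\not\equiv0$, we have $\Omega_0\gtrsim\sqrt\delta$. Integration gives $\psi(0)-\psi(x)\le\Omega_1+2\Omega_2\sqrt{x/\delta}$ on $[\delta,1/4]$. Hence
$$\Omega\lesssim\Omega_0+\Omega_1+\Omega_2.\tag{11}$$
We construct one instance for each term. Throughout, $\mathcal G=\{g:g\le b\}$ and $N=2$.

**The term $\Omega_0$.** Choose $x$ that attains $\Omega_0$ within a factor two, and put $B=\phi(x)+b$. Use type A, for which $T(z)\ge Bz$ on $[0,x]$.

If $x\le\delta$, take $z_1=0$ and $z_0=x/49$. Then (9) holds, $\Delta=Bz_0/4\gtrsim\Omega_0$, and $\Delta'=0$.

If $x>\delta$, put $\ell=\sqrt\delta/14$. Let $z_1$ minimize $T(z)-B\sqrt{xz}/3$ over $\{0\}\cup[\ell^2/4,x]$. This objective vanishes at $0$ and is positive on $[x/4,x]$, so $z_1<x/4$. Take $z_0=(\sqrt{z_1}+\ell)^2\le x$. Then $(z_1-z_0)^2\le4\ell^2z_0$, which implies (9).

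If $\alpha\le3/4$, concavity gives $\sqrt z\ge\sqrt{z_1}+\ell/4$. The minimality of $z_1$ therefore yields the gap $\Delta=B\sqrt x\,\ell/12\gtrsim\Omega_0$. Either $z_1=0$ or $z_1\ge\delta/784$, so (10) gives $\Delta'\lesssim\Omega_0/\sqrt d$ for large $d$. By Lemma 5, in both cases the error is at least $c\,\Omega_0$ with probability at least $1/4$.

**Preparation for the other terms.** Consider type B with $w=1/2$, and write $D(z)$ for its dependency. The entry $(v,y)=(0,1)$ contributes $q\psi(z/q)$, where $q=q(z)=1/4+z/2$. This expression is $b$-Lipschitz in $q$ for $q\ge z$. The entry $(1,0)$ contributes $b$ times its $Q$-mass, and the other two entries have masses bounded away from zero. Thus, for $z,z'\le1/8$ and $q=q(z')$,
$$D(z)-D(z')=q\,[\psi(z/q)-\psi(z'/q)]+O(|z-z'|).\tag{12}$$
With probability at least $15/16$, the empirical frequency of $V=1$ is within $2/\sqrt n$ of $1/2$. On this event, (8) and the same Lipschitz bounds give
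$$\hat D(f)\le D(\hat z)+C/\sqrt n\qquad\text{whenever }\ \hat z:=P_{f,n}(0,1)\le1/8.\tag{13}$$

**The term $\Omega_1$.** Replace the array by $N'$ equally likely points that carry all the mass of $V=0$, and allow every set of $d$ such points in place of $A_\sigma$. For large $N'$, with probability at least $3/4$, (13) holds and the sampled points with $V=0$ are distinct and number at least $d$.

Select $d$ of them. Then $\hat z=\delta$, while $z=d/N'$ is arbitrarily small. By (12) and (13), the error is at least $\Omega_1/4-C\sqrt\delta$.

**The term $\Omega_2$.** Choose $x$ that attains $\Omega_2$ within a factor two. Use type B with $z_1=x/4$ and $z_0=z_1-\sqrt{z_1\delta}/20$, so that (9) holds. Since $z_1/q(z_1)\le x$, equation (12) and convexity give a gap $\Delta\ge c\,\Omega_2-C\sqrt\delta$.

For $f_\theta$ and large $d$, with probability at least $15/16$, we have $|\hat z-z_1|\le4\sqrt{z_1/n}\le z_1/2$. Also
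$$|\psi'(z_1/2)|\le2\Gamma(z_1/2)/z_1\lesssim\Omega/\sqrt{z_1\delta}.$$
Hence (12) and (13) give $\Delta'\lesssim\Omega/\sqrt d+\sqrt\delta$. By Lemma 5, the error is at least $c\,\Omega_2-C\sqrt\delta-C\,\Omega/\sqrt d$ with probability at least $1/4$.

Let $E$ be the largest of the three lower bounds. The first gives $E\gtrsim\sqrt\delta$, so (11) implies $\Omega\lesssim E+\Omega/\sqrt d$. For $d\ge C$, we conclude that $E\gtrsim\Omega$. ∎
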